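# Benign Loss Landscapes Can Hide Entropic Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree tensor networks (TTNs) can express hard targets such as parity, yet their loss landscapes have no bad valleys. It has been suggested that high-order saddle points supply the missing difficulty. We determine how long noisy gradient descent takes to leave the plateau through such a saddle. For every TTN of bond dimension two and every noisy parity target, Langevin dynamics at temperature $\varepsilon$ escapes in time between $\varepsilon^{-(\Delta-1)}$ and $\varepsilon^{-(\Delta+1)}$, up to logarithms. Here $\Delta$ is the gap between two explicit linear programs, and it measures the parameter volume that must be given up before the loss can fall. This barrier is not determined by the order of the saddle. For the parity network of Furman et al., whose saddle we show has order exactly $n-2$, the barrier is zero. On a binary tree with one bit per leaf it is exactly $n/4-1$. Overparameterization makes escape slower: at bond dimension $r\ge4$ and large $n$, both networks need time $\varepsilon^{-\Omega(rn)}$. Finally, for every target whose nonconstant part has only high-degree terms, we prove a lower bound that is uniform in $n$ and reaches $n^{\Omega(n)}$ at inverse polynomial temperature.

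## 1 Introduction

Why can training be slow when nothing in the loss landscape blocks it? Furman, Wäldchen, Bei and Hodgkinson [1] give a model in which this question is precise. They prove that for a TTN with a realizable target, every non-optimal point has a non-increasing path to lower loss. TTNs nevertheless contain the parities, which gradient methods cannot learn efficiently. They propose degenerate saddles as the cause, and show that parity on $n$ bits has a saddle of order at least $n/2$ at the constant predictor. The time that noisy gradient descent spends there is left open [1, Appendix I.3].

Flatness alone cannot make this time very long. Noise of strength $\varepsilon$ carries the parameters a unit distance in time $1/\varepsilon$, however flat the loss is. Any longer delay needs a force that holds the parameters back, and a benign landscape has no loss barrier to provide one.

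We show that parameter volume provides it. A network that outputs a constant must suppress every spurious correlation between its inputs. It can do so by ignoring the inputs, which leaves its upper layers unconstrained. It can also pass the inputs upward and cancel their correlations node by node. Only the second kind of configuration can detect a parity. When the first kind has much more volume, noise keeps the network there.

**Contributions.**

- **We compute the escape exponent,** to within one, for every tree with bond dimension two and every noisy parity (Theorem 4.2).
- **We compare it with saddle order.** We find the exact order, proving a conjecture of [1] (Proposition 5.1). In one architecture the barrier grows linearly with the order, and in another it is always zero (Proposition 5.2).
- **We show that wider bonds slow escape,** with an exponent at least proportional to bond dimension times input size (Theorem 5.3).
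- **We treat general targets at polynomial temperatures,** with explicit dependence on $n$ (Theorem 5.4).

The table summarizes the results for the noisy parity of all bits. The network $\mathsf P(n,2)$ is the one in [1], and $\mathsf H$ has one bit per leaf.

| Network | Saddle order | Exponent of $1/\varepsilon$ in the escape time |
|---|---|---|
| $\mathsf P(n,2)$ | $n-2$ | at most $1$ |
| $\mathsf P(n,r)$, $r\ge4$ | $n-2$ | at least $(r-3)n/8-O(r^2+r\log n)$ |
| $\mathsf H(n,2)$ | $2n-2$ | between $n/4-2$ and $n/4$ |
| $\mathsf H(n,r)$ | $2n-2$ | at least $(r-1)n/4-O(r^2+r\log n)$ |

> A benign landscape can hold noisy gradient descent for a time exponential in the input size. The obstruction is a barrier in entropy, and its height depends on the parameterization as well as the target.

## 2 Related Work

**Escape through degenerate saddles.** Eyring–Kramers laws are known for saddles in certain normal forms [2], for Morse–Bott potentials [3], and for saddles with a convex–concave splitting [4]. Exponential rates are known much more generally [5]. Wang and Zhu [6] treat singular analytic wells joined by a Morse saddle, and list degenerate saddles as open. These works concern escape over a positive energy barrier. Our plateau has none, and it is a singular variety.

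**Entropic barriers.** Diffusion past an entropy barrier is classical [7], and free-energy wells give lower bounds for Langevin dynamics in tensor PCA [8]. Our lower bounds use the same bottleneck principle. In neural networks, noise is known to favor simpler subnetworks [9, 10]. To our knowledge, two-sided bounds on the resulting escape exponent were not known for tensor networks.

**Singular learning theory.** Volume exponents of near-optimal sets are Watanabe's learning coefficients [11]. Our coordinates adapt the tree cumulants of Zwiernik and Smith [12]. Zwiernik [13] used these with Newton polyhedra to compute learning coefficients of binary latent tree models, and our plateau volume is a calculation of that kind. The additional work here is to compute the volume of the exit, and to prove that the ratio of the two controls the dynamics.

**Hard targets.** Statistical query bounds [14] concern a family of targets and inexact gradients. Local correlation [15] and leap complexity [16] describe which targets are easier, and [17] analyzes deterministic saddle escape. Our bounds hold for one fixed target with exact population gradients.

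## 3 Langevin Dynamics on Tree Tensor Networks

A TTN is a tree with a trainable tensor $W_v$ at each node. Its internal edges, or *bonds*, have dimension $r\ge2$. Each external edge reads one input bit $x_i\in\{\pm1\}$. Contracting the bonds gives a function $T=T(\theta)$ of the bits, where $\theta=(W_v)\in\mathbb R^d$. Inputs are uniform, and we write
$$\|T\|^2=\mathbb E\,T^2,\qquad \chi_J=\prod_{i\in J}x_i,\qquad \widehat T(J)=\mathbb E[T\chi_J].$$

Two families serve as examples, with $n\ge8$ a power of two.

- $\mathsf P(n,r)$ is the complete binary tree with $n/2$ leaves. Each leaf reads two bits and the root reads one more. For $r=2$ this is the parity network of [1], whose output index is the last bit.
- $\mathsf H(n,r)$ is the complete binary tree with $n$ leaves, each reading one bit. This is the hierarchical Tucker format.

**The target.** Fix a nonempty set $S$ of bits and $0<\beta<1$, and let
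$$T^*=\tfrac12(1+\beta\chi_S),\qquad \mathcal L(\theta)=\tfrac12\|T(\theta)-T^*\|^2 .$$
Thus $T^*$ is the mean of the even-parity label after it is flipped with probability $(1-\beta)/2$. It is realizable, so the landscape is benign in the sense of [1]. Let $\mathcal L_0$ be the loss of the constant predictor $\frac12$.

**The dynamics.** We use the model of noisy gradient descent from [1, Appendix I]:
$$d\theta_t=-\nabla\mathcal L(\theta_t)\,dt+\sqrt{2\varepsilon}\,dB_t .$$
Level sets of $\mathcal L$ are unbounded, so we reflect the process at the boundary of a ball $\mathbb B$ of radius $R$ about the origin. We write $\Lambda=\log(1/\varepsilon)$.

**Definition 3.1 (Plateau and escape time).** For a threshold $\delta>0$, set
$$\mathcal P_\varepsilon=\{\theta\in\mathbb B:\ \|T-\tfrac12\|^2\le\varepsilon,\ |\widehat T(S)|\le\varepsilon\},\qquad \tau=\inf\{t:\ \widehat{T(\theta_t)}(S)\ge\delta\}.$$

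So $\tau$ is the time needed to gain constant correlation with the parity. Throughout, $\delta$ is a sufficiently small constant and $R$ a sufficiently large one. Except in Theorem 5.4, the network is fixed as $\varepsilon\to0$.

## 4 The Escape Time is Set by an Entropic Barrier

A *pattern* is a node together with a nonempty set of its incident edges, other than a set consisting of a single bond. Let $\Pi$ be the set of patterns.

For a nonempty set $J$ of bits, let $\langle J\rangle$ be the smallest subtree containing the nodes that read them. At each node of $\langle J\rangle$, the incident bonds of $\langle J\rangle$ and the incident bits of $J$ form a pattern. Call the set of these patterns $\Pi(J)$. For $a\in\mathbb R_{\ge0}^{\Pi}$, write
$$a(J)=\sum_{\pi\in\Pi(J)}a_\pi,\qquad |a|=\sum_{\pi\in\Pi}a_\pi .$$

**Definition 4.1 (Entropic barrier).** Call $a\ge0$ *admissible* if $a(J)\ge\frac12$ for every nonempty $J$. With both minima taken over admissible $a$, set
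$$\lambda_{\rm pl}=\min_{a(S)\ge1}|a|,\qquad \lambda_{\rm gate}=\min_{a(S)=1}|a|,\qquad \Delta=\lambda_{\rm gate}-\lambda_{\rm pl}\ge0 .$$

At bond dimension two there is one effective parameter per pattern. If these have sizes $\varepsilon^{a_\pi}$, they occupy volume $\varepsilon^{|a|}$ and create a correlation of size $\varepsilon^{a(J)}$ among the bits of $J$. A spurious correlation raises the loss quadratically, so it must stay below $\sqrt\varepsilon$. The correct correlation lowers the loss linearly, so it starts to matter at size $\varepsilon$. Hence $\varepsilon^\Delta$ is the fraction of the plateau from which the target is visible.

> **Theorem 4.2.** Consider any TTN with $r=2$, any nonempty $S$, and any $\beta\in(0,1)$. There is a constant $C$ such that, with probability tending to one as $\varepsilon\to0$:
>
> 1. $\tau\le\Lambda^C\varepsilon^{-(\Delta+1)}$, uniformly over starting points in $\mathcal P_\varepsilon$;
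> 2. $\tau\ge\Lambda^{-C}\varepsilon^{-(\Delta-1)}$, if the starting point is uniform on $\mathcal P_\varepsilon$.

The lower bound is proved in Appendix C and the upper bound in Appendix D. The upper bound covers every point of $\mathbb B$ that represents the constant predictor, including the saddle studied in [1].

## 5 Where Do Barriers Arise?

### 5.1 Saddle Order and Architecture

Let $\theta_\circ$ represent $\frac12$ with every node independent of its bits and supported on one common direction in each bond. Its *order* is the largest $p$ for which $\mathcal L(\theta)-\mathcal L_0\ge-C\|\theta-\theta_\circ\|^{p+1}$ nearby. Let $\omega(S)$ be the number of bonds of $\langle S\rangle$.

**Proposition 5.1.** The order of $\theta_\circ$ is $\omega(S)$. For $\mathsf P(n,2)$ and the parity of all bits, it equals $n-2$ also when $\beta=1$.

The second statement is the conjecture in [1, Remark H.3]. See Appendix A for the proof.

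**Proposition 5.2.** Let $r=2$.

1. Suppose the tree can be rooted so that each node has at least as many incident edges as its parent. Then $\Delta=0$ for every $S$. This applies to $\mathsf P(n,2)$.
2. For $\mathsf H(n,2)$ and the parity of all bits, $\Delta=n/4-1$.
3. For $\mathsf H(n,2)$ and $|S|\ge4$,
$$\frac{\omega(S)-|S|}{4}-\log_2n\ \le\ \Delta\ \le\ \frac{\omega(S)-|S|}{4}+\frac54 .$$

See Appendix E for the proof. On $\mathsf H(n,2)$ we have $\omega(S)\ge2|S|-2$, so the escape exponent lies between one eighth and one quarter of the saddle order, up to $O(\log n)$. This confirms, for that architecture, the link between order and difficulty proposed in [1]. On $\mathsf P(n,2)$ the exponent never exceeds one, whatever the order. There, any hardness must lie in the dependence of the constants on $n$.

### 5.2 Wider Bonds

Increasing $r$ leaves the landscape benign and the saddle order unchanged. It does change the escape time.

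> **Theorem 5.3.** Let $S$ be the set of all bits, and start uniformly on $\mathcal P_\varepsilon$. With probability tending to one, $\tau\ge\varepsilon^{-\alpha}$, where for an absolute constant $C$,
> $$\alpha=\begin{cases}\dfrac{(r-1)n}{4}-C(r^2+r\log n)&\text{for }\mathsf H(n,r),\ r\ge2,\\[2mm]\dfrac{(r-3)n}{8}-C(r^2+r\log n)&\text{for }\mathsf P(n,r),\ r\ge4.\end{cases}$$

The proof is in Appendix F.

### 5.3 General Targets at Polynomial Temperatures

The last result has explicit dependence on $n$. We use $\mathsf H(n,2)$, and write the map at leaf $i$ as $x_i\mapsto p_i+x_iq_i$. To keep outputs bounded uniformly in $n$, we replace $\mathbb B$ by the convex set where every node has operator norm at most one. Here a leaf is the matrix $(p_i\ q_i)$, and any other node is a linear map on $\mathbb R^2\otimes\mathbb R^2$. This set still represents every function in the model of norm at most one.

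> **Theorem 5.4.** Let $T^*=\frac12+g$, where $\|g\|\le\frac12$ and $\widehat g(J)=0$ for all $|J|<k$, with $4\le k\le n$. Start uniformly on $\{\|T-\frac12\|^2\le\varepsilon,\ |\mathbb E[Tg]|\le\varepsilon\}$. For an absolute constant $C$, all $\varepsilon<1/e$ and all $t\ge1$,
> $$\Pr\big(\mathbb E[Tg]\text{ reaches }2\varepsilon\text{ by time }t\big)\le t\,(n\Lambda)^{Cn}\,\varepsilon^{k/4-\log_2n-1}.$$

The proof is in Appendix G. Noiseless parity is included. Suppose $k\ge n/3$ and $\varepsilon\le n^{-C'}$ for a large constant $C'$. Then, with probability tending to one as $n\to\infty$, the loss stays above $\mathcal L_0-2\varepsilon$ until time $\varepsilon^{-k/5}\ge n^{\Omega(n)}$. This exceeds the cost of trying all $2^n$ parities.

## 6 Conclusion

The escape time from the parity plateau is governed by a ratio of volumes. That ratio can be exponentially small in a benign landscape, and it can change drastically while the saddle order stays fixed.

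Several questions remain. Theorem 4.2 leaves a window of width two in the exponent, and it needs positive label noise. For $r>2$ we prove only lower bounds. All our lower bounds start from a typical point of the plateau, and we do not show that a given initialization reaches such a point. Finally, the noise here is isotropic, and minibatch noise may weight the plateau differently.

# Appendix

**Background.** Appendix A gives a normal form for the network near the plateau. Appendix B collects estimates for the diffusion.

**The escape law.** Appendices C and D prove Theorem 4.2, and Appendix E evaluates the barrier.

**Further lower bounds.** Appendices F and G prove Theorems 5.3 and 5.4.

Outside Appendix G, the symbols $c$, $C$ and $\lesssim$ involve constants that may depend on everything except $\varepsilon$, time and test functions. A quantity is *negligible* if it is $O(\varepsilon^j)$ for every $j$.

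## A A Normal Form Near the Plateau

Root the tree and let $m=\mathbb E\,T$. Expand each node in the Fourier basis of its bits, and index each bond by $0,\dots,r-1$. For a pattern $\pi$, let $y_\pi$ denote a tensor with one index in $\{1,\dots,r-1\}$ for each bond of $\pi$. Let $\kappa_J$ be the contraction of the tensors $y_\pi$, $\pi\in\Pi(J)$, along the bonds of $\langle J\rangle$. When $r=2$ it is the monomial $\prod_{\pi\in\Pi(J)}y_\pi$.

**Lemma A.1.** The set $\{m\ne0\}$ is covered by smooth charts $(\gamma,m,y)$, with $y$ unrestricted, in which
$$T=m\sum_{\mathcal F}\prod_{J\in\mathcal F}\kappa_J\chi_J.\tag{1}$$
The sum is over all families $\mathcal F$, possibly empty, of nonempty sets $J$ whose subtrees $\langle J\rangle$ are node-disjoint. When $r=2$, one chart suffices.

*Proof.* Cut a bond $e$. Let $p_e$ and $b_e$ in $\mathbb R^r$ be the means of the contractions below and above it. By independence, $\langle b_e,p_e\rangle=m$. Put $\gamma=(p_e,b_e/m)_e$.

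Change basis on $e$ so that the first basis vector is $p_e$ and the others span $b_e^\perp$. Locally the basis can be chosen as a smooth function of $\gamma$. For $r=2$ it can be chosen globally, by rotating $b_e/m$ through a right angle.

In the new bases $p_e=e_0$ and $b_e=me_0$. Divide the root tensor by $m$. The recursions for $p$ and $b$ now say two things about the entries of each node that have trivial character. The entry with all indices zero is $1$, and the entries with exactly one nonzero index vanish.

Conversely, these conditions give $p_e=e_0$ by induction from the leaves, and then $b_e=me_0$ by induction from the root. The remaining entries are therefore free, and they form the blocks $y_\pi$. Undoing the change of basis gives a smooth inverse to $\theta\mapsto(\gamma,m,y)$.

Now expand the contraction. In a nonzero term, the nodes with a nonempty pattern are joined into subtrees by the bonds with nonzero index. Every end node of such a subtree uses a bit. So the subtree is $\langle J\rangle$ for the set $J$ of bits it uses, and (1) follows. ∎

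By (1), $\widehat T(J)/m$ equals $\kappa_J$ plus products of at least two $\kappa_{J'}$ with $J'\subsetneq J$. Hence each $\kappa_J$ is a smooth function of $T$. Write
$$m=\tfrac12(1+z),\qquad \sigma=\kappa_S,\qquad \Xi=z^2+\sum_{J\ne S}\kappa_J^2 .$$
Near the constant function, $\|T-\frac12\|^2\asymp\Xi+\sigma^2$.

A *split* is a partition $\{J,J'\}$ of $S$ with $\langle J\rangle$ and $\langle J'\rangle$ disjoint. Substituting (1) into
$$\mathcal L-\mathcal L_0=\tfrac12\|T-\tfrac12\|^2-\tfrac\beta2\widehat T(S)\tag{2}$$
gives
$$8(\mathcal L-\mathcal L_0)=-2\beta\sigma+Q+\mathrm{Rem},\qquad Q=\Xi-2\beta\sum_{\text{splits}}\kappa_J\kappa_{J'} .\tag{3}$$
Each $J$ lies in at most one split, so $Q\ge(1-\beta)\Xi$. The remainder is a polynomial in $z$ and the $\kappa_J$. Each of its monomials has degree at least three, or has degree two and contains $\sigma$. For small $\delta$, on the set $\|T-\frac12\|^2\le3\delta$, it follows that
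$$c(\Xi+|\sigma|)-C\sigma_+\ \le\ \mathcal L-\mathcal L_0\ \le\ C(\Xi+|\sigma|).\tag{4}$$

**Proof of Proposition 5.1.** At $\theta_\circ$ we have $y=0$, and $\sigma$ is homogeneous of degree $\omega(S)+1$ in $y$. By (4) the order is at least $\omega(S)$.

For the converse, set the first entry of each $y_\pi$ with $\pi\in\Pi(S)$ to $s>0$, and set $z$ and all other entries to zero. Then $T=\frac12(1+s^{\omega(S)+1}\chi_S)$, and the loss falls by a constant times $s^{\omega(S)+1}$ for small $s$. This also holds for $\beta=1$.

It remains to prove the lower bound for $\mathsf P(n,2)$ when $\beta=1$. Families with at least three members contribute $O(\|T-\frac12\|^3)$ to $\widehat T(S)$, which the first term of (2) absorbs. A family with at most two members covers all $n-1$ nodes, because an uncovered node would separate the bits into three nonempty groups. Such a family contributes $O(\|y\|^{n-1})$. ∎

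## B Estimates for the Diffusion

Put $w=e^{-(\mathcal L-\mathcal L_0)/\varepsilon}$ and $\mathcal E(f)=\int|\nabla f|^2w\,d\theta$. The process is reversible for $w\,d\theta$, with Dirichlet form $\varepsilon\mathcal E$. We use two standard facts.

First, the Lyons–Zheng decomposition [18, §5.7] and Doob's inequality give, for Lipschitz $f$ and an absolute constant $C$,
$$\int\Pr\nolimits_\theta\Big(\sup_{s\le t}|f(\theta_s)-f(\theta)|\ge1\Big)\,w\,d\theta\le Ct\varepsilon\,\mathcal E(f).\tag{5}$$
This also holds on the convex domain of Theorem 5.4.

Second, from any start in $\mathbb B$, the law of $\theta_\varepsilon$ has density at most $C\varepsilon^{-d}$, and
$$\Pr\Big(\sup_{s\le\varepsilon}\|\theta_s-\theta_0\|\ge u\varepsilon\Big)\le Ce^{-cu^2}.$$
After rescaling space and time by $\varepsilon$, these are the Gaussian bounds for reflected Brownian motion with bounded drift in a ball of radius at least one.

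**Lemma B.1.** The following hold uniformly in the starting point.

1. The probability that $\mathcal L$ rises $\varepsilon\Lambda^2/2$ above its initial value by time $t$ is at most $1+t$ times a negligible quantity.
2. Let $h\ge\varepsilon\Lambda^2$, and let $V\subset\{|\mathcal L-\mathcal L_0|<h\}$ be open in $\mathbb B$. Suppose $\int f^2w\le M\mathcal E(f)$ for all $f$ vanishing outside $V$. Then the process leaves $V$ by time $\varepsilon+CMh/\varepsilon^2$, except with negligible probability.

*Proof.* (1) Let $\ell$ be the initial loss and $w_\ell$ the initial value of $w$. Outside a negligible event, $\mathcal L\le\ell+\varepsilon\Lambda^2/8$ up to time $\varepsilon$. On the remaining event, the law of $\theta_\varepsilon$ is at most $C\varepsilon^{-d}e^{\Lambda^2/8}w_\ell^{-1}\,w\,d\theta$.

Apply (5) to a function of $\mathcal L$ that rises linearly from $0$ at $\ell+\varepsilon\Lambda^2/4$ to $1$ at $\ell+\varepsilon\Lambda^2/2$. Its energy is at most $C\varepsilon^{-2}w_\ell e^{-\Lambda^2/4}$, which gives the claim.

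(2) The semigroup killed outside $V$ has norm at most $e^{-\varepsilon t/M}$ on $L^2(w)$. By the density bound and Cauchy–Schwarz, survival to time $\varepsilon+t$ has probability at most $C\varepsilon^{-d}e^{h/\varepsilon}e^{-\varepsilon t/M}$. ∎

## C The Lower Bound

For a large constant $K\ge1$, define the *gate*
$$\mathcal G_\varepsilon=\{\theta\in\mathbb B:\ \|T-\tfrac12\|\le\delta,\ \ K\varepsilon\le\sigma\le2K\varepsilon,\ \ \Xi\le\varepsilon\Lambda^2\}.$$

**Lemma C.1.** For any $r$, starting uniformly on $\mathcal P_\varepsilon$,
$$\Pr(\tau\le t)\lesssim\frac t\varepsilon\cdot\frac{\operatorname{vol}\mathcal G_\varepsilon+\text{negligible}}{\operatorname{vol}\mathcal P_\varepsilon}.$$

*Proof.* On $\mathcal P_\varepsilon$ we have $w\asymp1$ and, for large $K$, $|\sigma|\le K\varepsilon$. Let $f$ be the product of two linear cutoffs. The first falls from $1$ to $0$ as $\sigma$ goes from $K\varepsilon$ to $2K\varepsilon$. The second does so as $\|T-\frac12\|$ goes from $\delta/2$ to $\delta$. Then $f=1$ on $\mathcal P_\varepsilon$, and $f=0$ at time $\tau$.

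By (4), $w\lesssim e^{-c(\Xi+|\sigma|)/\varepsilon}$ on the support of $f$. So wherever $\nabla f\neq0$, the weight is bounded on $\mathcal G_\varepsilon$ and negligible off it. Since $|\nabla f|\lesssim1/\varepsilon$, the claim follows from (5). ∎

By compactness, $\mathcal G_\varepsilon$ is covered by finitely many chart pieces, independent of $\varepsilon$, on which $y$ and the Jacobians are bounded. As $T$ does not depend on $\gamma$, we may estimate volumes in $(z,y)$.

**Proof of Theorem 4.2(2).** Let $a$ attain $\lambda_{\rm pl}$. For small $c$, the box $|z|\le c\sqrt\varepsilon$, $|y_\pi|\le c\varepsilon^{a_\pi}$ lies in $\mathcal P_\varepsilon$ for an open set of $\gamma$. Hence $\operatorname{vol}\mathcal P_\varepsilon\gtrsim\varepsilon^{1/2+\lambda_{\rm pl}}$.

On the gate, write $|y_\pi|=Y\varepsilon^{a_\pi}$, where the constant $Y$ bounds all coordinates. Then $a\ge0$ satisfies the constraints defining $\lambda_{\rm gate}$ to within $O(\Lambda^{-1}\log\Lambda)$. Pairing with an optimal dual solution gives $|a|\ge\lambda_{\rm gate}-O(\Lambda^{-1}\log\Lambda)$. That is,
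$$\prod_\pi|y_\pi|\le\Lambda^C\varepsilon^{\lambda_{\rm gate}}.$$
In a bounded cube this set has volume at most $\Lambda^{C'}\varepsilon^{\lambda_{\rm gate}}$. Also $|z|\le\Lambda\sqrt\varepsilon$. Lemma C.1 now gives $\Pr(\tau\le t)\le t\Lambda^{C''}\varepsilon^{\Delta-1}$. ∎

## D The Upper Bound

Here $r=2$. We first control the region where the loss differs appreciably from $\mathcal L_0$, and then connect the rest of the plateau to the gate. Let
$$U=\{\theta\in\mathbb B:\ \widehat T(S)<\delta,\ \mathcal L<\mathcal L_0+\delta\}.$$
By (2), $\|T-\frac12\|^2\le3\delta$ on $U$.

### D.1 Moving Away from the Boundary

At a bond $e$, let $A$ and $B$ be the unfoldings of its two endpoint tensors, with the bond as column index. Put $H_e=A^\top A-B^\top B$. Let $Z$ be the sum over bonds of the vector fields $\dot A=-AH_e$, $\dot B=BH_e$. This field preserves $T$, and
$$Z\|\theta\|^2=-2\sum_e\|H_e\|_F^2 .$$

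By [1, Proposition F.10], all $H_e$ vanish exactly when $\theta$ has minimum norm among the parameters representing $T(\theta)$. These minimum norms are bounded over $\|T\|\le1$, since every non-root node can be taken to be a partial isometry. Let $R_1$ exceed this bound, and take $R>R_1$. By compactness,
$$Z\|\theta\|^2\le-c\qquad\text{when }\|T\|\le1\text{ and }R_1\le\|\theta\|\le R.\tag{6}$$

### D.2 A Hardy Inequality

**Lemma D.1.** There is a constant $K$ such that, with $\mathcal N=\{\theta\in\mathbb B:\Xi+|\sigma|\le K\varepsilon\}$, every $f$ vanishing outside $U$ satisfies
$$\int f^2w\lesssim\mathcal E(f)+\int_{\mathcal N}f^2,\qquad\qquad\int_{\sigma>K\varepsilon}\frac\sigma\varepsilon\,f^2w\lesssim\mathcal E(f).\tag{7}$$

*Proof.* Fix $\pi_0\in\Pi(S)$, and consider the vector field
$$X=\tanh(\sigma/\varepsilon)\,y_{\pi_0}\partial_{y_{\pi_0}}-M\Big(z\partial_z+\sum_{\pi\notin\Pi(S)}y_\pi\partial_{y_\pi}\Big)+M'Z .$$
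It satisfies $X\sigma=\sigma\tanh(\sigma/\varepsilon)\ge\max(0,|\sigma|-\varepsilon)$.

For $J\ne S$, let $k_J=|\Pi(J)\setminus\Pi(S)|$. Then $k_J\ge1$. Otherwise $\langle J\rangle$ would use every bond and bit of $\langle S\rangle$ at each of its nodes, which forces $J=S$.

If $J$ belongs to a split $\{J,J'\}$, then $k_J=1$. Indeed, $\langle S\rangle$ consists of $\langle J\rangle$, $\langle J'\rangle$ and a path joining them. The patterns on $\langle J\rangle$ change only at the node where this path attaches.

We have $X\kappa_J=(-Mk_J+\xi_J)\kappa_J$ with $|\xi_J|\le1$. Therefore $XQ\le-2MQ+C\Xi$, which is at most $-\Xi$ for large $M$. The field multiplies each monomial of $\mathrm{Rem}$ by a factor $O(M)$. For small $\delta$, (3) now gives
$$-X\mathcal L\ge c(\Xi+|\sigma|)-C\varepsilon\qquad\text{on }U.$$
These choices of $M$ and $\delta$ do not depend on $R$.

By (6), we can choose $M'$ so that $X$ points inward on $\partial\mathbb B\cap\overline U$. Both $X$ and its divergence are bounded on $U$ uniformly in $\varepsilon$, because $u\tanh'u$ is bounded.

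Let $\phi:\mathbb R\to[0,1]$ be smooth and nondecreasing. The divergence theorem gives $\int\operatorname{div}(\phi(\sigma)f^2wX)\le0$. Expand this, drop the nonnegative term containing $\phi'(\sigma)X\sigma$, and use $2|f\,Xf|\le f^2+C|\nabla f|^2$. The result is
$$\int\phi(\sigma)\Big(c\,\frac{\Xi+|\sigma|}{\varepsilon}-C\Big)f^2w\le C\,\mathcal E(f).$$
Take $K=2C/c$. The choice $\phi=1$ gives the first inequality, since $w\asymp1$ on $\mathcal N$. Letting $\phi$ increase to the indicator of $(K\varepsilon,\infty)$ gives the second. ∎

### D.3 Connecting the Plateau to the Gate

**Lemma D.2.** Every $f$ vanishing outside $U$ satisfies $\int f^2w\le\Lambda^C\varepsilon^{-\Delta}\mathcal E(f)$.

*Proof.* By (7) it suffices to bound $\int_{\mathcal N}f^2$. The forward flow of $Z$ maps $\mathcal N$ into itself. By (6), after a bounded time it has carried $\mathcal N$ into $\mathcal N_1=\mathcal N\cap\{\|\theta\|\le R_1\}$. Its speed is bounded, and its Jacobian is bounded above and below. Integrating along the flow gives
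$$\int_{\mathcal N}f^2\lesssim\mathcal E(f)+\int_{\mathcal N_1}f^2 .$$

On $\{\|\theta\|\le R_1,\ |z|\le\frac12\}$, the coordinate $\gamma$ lies in a compact set $\Gamma$, and $|y_\pi|\le Y$ for some $Y\ge1$. We take $R$ large enough that $\mathbb B$ contains the whole product set $\{\gamma\in\Gamma,\ |z|\le\frac12,\ |y_\pi|\le Y\}$. Fix $\gamma\in\Gamma$, and let $\mathcal E_\gamma$ be the weighted energy of $f$ on this slice.

Put $\eta=2K\varepsilon$. For $a\in[0,1]^\Pi$, define the box
$$B(a)=\{|z|\le\sqrt\eta,\ \ |y_\pi|\le Y\eta^{a_\pi}\text{ for all }\pi\},\qquad\operatorname{vol}B(a)\asymp\varepsilon^{1/2+|a|}.$$
Call $a$ *good* if it satisfies the constraints defining $\lambda_{\rm pl}$ to within $|\Pi|/\Lambda$. The good vectors form a convex set. For good $a$, (4) gives $w\asymp1$ on $B(a)$, and duality gives $|a|\ge\lambda_{\rm pl}-O(1/\Lambda)$.

The slice of $\mathcal N_1$ is covered by $O(\Lambda^{|\Pi|})$ good boxes. To see this, given $y$, solve $|y_\pi|=Y\eta^{a_\pi}$, cap each $a_\pi$ at $1$, and round down to a multiple of $1/\Lambda$.

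Let $a^*$ attain $\lambda_{\rm gate}$. Capping coordinates at $1$ preserves the constraints, so $a^*\in[0,1]^\Pi$. Since $a^*(S)=1$, we have $\sigma>K\varepsilon$ on a fixed fraction of $B(a^*)$. Write $f_a$ for the mean of $f$ on $B(a)$. Boxes with bounded sides have a bounded Poincaré constant, so
$$\operatorname{vol}B(a^*)\,f_{a^*}^2\lesssim\mathcal E_\gamma+\int_{B(a^*)\cap\{\sigma>K\varepsilon\}}f^2 .$$

Join any good $a$ to $a^*$ by a segment, divided into $\lceil\Lambda\rceil$ equal steps. Every box along the segment is good, and consecutive boxes overlap in a fixed fraction of each. Since $|a|$ is linear, each box has volume at least that of the smaller endpoint box. Applying the Poincaré inequality at each step gives
$$|f_a-f_{a^*}|^2\lesssim\frac{\Lambda^2\,\mathcal E_\gamma}{\min(\operatorname{vol}B(a),\operatorname{vol}B(a^*))}.$$

Finally, $\operatorname{vol}B(a)\lesssim\varepsilon^{-\Delta}\operatorname{vol}B(a^*)$. Combining these estimates with the Poincaré inequality on $B(a)$,
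$$\int_{B(a)}f^2\lesssim\Lambda^2\varepsilon^{-\Delta}\Big(\mathcal E_\gamma+\int_{B(a^*)\cap\{\sigma>K\varepsilon\}}f^2w\Big).$$
Sum over the covering boxes, integrate over $\gamma$, and apply the second inequality of (7). ∎

### D.4 Proof of Theorem 4.2(1)

Let $h_j=2^j\varepsilon\Lambda^2$, and define
$$V_0=U\cap\{|\mathcal L-\mathcal L_0|<h_0\},\qquad V_j=U\cap\{-h_j<\mathcal L-\mathcal L_0<-h_{j-1}/2\}\quad(j\ge1).$$
The process starts in $V_0$. By Lemmas D.2 and B.1(2), it leaves within time $\Lambda^C\varepsilon^{-\Delta-1}$.

For $j\ge1$, (4) gives $\sigma\gtrsim h_j$ on $V_j$. By the second inequality of (7), Lemma B.1(2) applies with $M\lesssim\varepsilon/h_j$. So the process leaves $V_j$ within time $C/\varepsilon$.

By Lemma B.1(1), none of these exits is through the upper loss level, outside a negligible event. Each stage therefore ends either at time $\tau$, or at loss $\mathcal L_0-h_j$, inside $V_{j+1}$. Since $\mathcal L>\mathcal L_0-\delta$ on $U$, there are $O(\Lambda)$ stages. The strong Markov property completes the proof. ∎

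## E Evaluating the Barrier

We prove Proposition 5.2.

**Part 1.** Call a pattern *top* if it does not use the bond to its node's parent. Each $\Pi(J)$ contains exactly one top pattern. So the vector $a^\circ$ that is $\frac12$ on top patterns and $0$ elsewhere is admissible, with $a^\circ(S)=\frac12$.

A node with $k$ incident edges has $2^{k-1}-1$ patterns using a given bond. By hypothesis, at each bond there is an injection from the parent's patterns using it to the child's patterns using it. Following these injections downward from a top pattern produces a set $\Pi(J)$. Distinct top patterns produce disjoint sets. Hence $|a|\ge|a^\circ|$ for every admissible $a$.

Now let $a$ attain $\lambda_{\rm pl}$. The segment from $a$ to $a^\circ$ contains an admissible point with weight $1$ on $S$ and total weight at most $|a|$. So $\Delta=0$.

**Notation for $\mathsf H(n,2)$.** Each leaf has a pattern consisting of its bit alone. These have optimal weight $\frac12$ in both programs, and we omit them from $|a|$. Let $\mu_i$ be the weight of the other pattern at leaf $i$.

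At an internal node $v$ with children $v',v''$, write $A_v,B_v,C_v,G_v$ for the weights of the patterns left–parent, right–parent, left–right, and all three. The root has only $C_v$.

A *cherry* is a node $v$ with two leaf children $i,j$. Its constraint is $\mu_i+\mu_j+C_v\ge\frac12$, so $|a|\ge n/4$. Taking all $\mu_i=\frac14$ and everything else zero shows that $\lambda_{\rm pl}=n/4$ whenever $|S|\ge4$.

**Part 2.** Put $h_i=\mu_i$ at leaves, and $2h_v=A_v+B_v+h_{v'}+h_{v''}$ at other non-root nodes. Average the constraints for the pairs of bits that meet at $v$. This gives $C_v+h_{v'}+h_{v''}\ge\frac12$. Thus
$$A_v+B_v+C_v\ge\tfrac12+2h_v-2h_{v'}-2h_{v''}$$
at non-root internal nodes, and $2C_v\ge1-2h_{v'}-2h_{v''}$ at the root. Summing,
$$|a|+\Big(C_{\rm root}+\sum_i\mu_i\Big)\ge n/2 .$$
The bracket is at most $a(S)=1$, so $\lambda_{\rm gate}\ge n/2-1$. Equality holds with $\mu_i=\frac1{2(n-2)}$, $C_v=\frac12-\frac1{n-2}$, and all other weights zero.

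**Part 3, upper bound.** Give weight $\frac14$ to $\mu_i$ for each $i\notin S$. At each internal node $v$ of $\langle S\rangle$, let $C_v$ be $\frac14$ times its number of children in $\langle S\rangle$. At the highest node of $\langle S\rangle$, also give weight $\frac14$ to $A,B,G$, if they exist.

If $|J|\ge2$, each of the two branches below the highest node $v$ of $\langle J\rangle$ collects at least $\frac14$. It does so from $C_v$, from a leaf outside $S$, or by passing up through the highest node of $\langle S\rangle$. So the vector is admissible.

Raising $C$ at the highest node of $\langle S\rangle$ from $\frac12$ to $1$ gives $a(S)=1$. The total weight is at most $(n-|S|+\omega(S))/4+\frac54$.

**Part 3, lower bound.** Let $a$ be admissible with $a(S)=1$. For a node $u$ of $\langle S\rangle$, let $g_u$ be the weight of the patterns of $\Pi(S)$ at or below $u$. Let $S_u$ be the set of bits of $S$ below $u$. Consider a node $v$ of $\langle S\rangle$ of height at least two.

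- If both children are in $\langle S\rangle$, the constraint for $S_v$ gives $C_v\ge(\frac14-g_{v'})+(\frac14-g_{v''})$.
- If only $v'$ is, choose a cherry $u$ with leaves $i,j$ in the subtree of $v''$. Add half of each of the constraints for $S_v\cup\{i\}$, $S_v\cup\{j\}$ and $\{i,j\}$. With the sum over internal nodes in the subtree of $v''$, this gives
$$C_v+(\mu_i+\mu_j+C_u)+\sum(A+B)\ \ge\ \tfrac12+\big(\tfrac14-g_{v'}\big).$$

Use the ordinary constraint at every other cherry. No weight appears on two left-hand sides. Therefore
$$|a|\ge n/4+\sum_u\big(\tfrac14-g_u\big),$$
where $u$ runs over the $\omega(S)-|S|$ nodes of $\langle S\rangle$ that are neither leaves nor its highest node. At each height the $g_u$ sum to at most $a(S)=1$. This proves the bound. ∎

## F Wider Bonds

We prove Theorem 5.3 by estimating the two volumes in Lemma C.1. Put $D=r-1$ and $\rho=\Lambda\sqrt\varepsilon$. The coordinate $z$ and the blocks with no bond contribute the same power of $\varepsilon$ to both estimates, so we omit them.

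**The plateau.** Restrict every remaining leaf block to size $c\varepsilon^{1/4}$. In $\mathsf P$, do the same for the two root blocks that use one bond and the bit. Let all other blocks have size at most $c$. Then every $\kappa_J$ contains at least two small blocks, and $\sigma$ contains at least four. So
$$\operatorname{vol}\mathcal P_\varepsilon\gtrsim\varepsilon^{Dn/4}\ \text{ for }\mathsf H,\qquad\operatorname{vol}\mathcal P_\varepsilon\gtrsim\varepsilon^{3Dn/8+D/2}\ \text{ for }\mathsf P.\tag{8}$$

**Feature vectors.** The gate is bounded in $y$, so we may replace Lebesgue measure by standard Gaussian measure. Now let $A_v,B_v,C_v,G_v$ denote the blocks themselves.

For a nonempty set $J$ of bits under a non-root node $v$, define $\varphi_v(J)\in\mathbb R^D$ as follows. At a leaf it is the block that uses $J$ and the bond. At other nodes it is
$$A_v\varphi_{v'}(J),\qquad B_v\varphi_{v''}(J),\qquad\text{or}\qquad G_v\big(\varphi_{v'}(J'),\varphi_{v''}(J'')\big),$$
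according as $J$ lies on the left, lies on the right, or has parts $J',J''$ on both sides. In the last case
$$\kappa_J=\varphi_{v'}(J')^\top C_v\,\varphi_{v''}(J''),$$
and this formula also holds at the root.

Give each node a list of sets. Let $J_0(v)$ be the set of all leaf bits under $v$. A two-bit leaf has its singletons as $J_1,J_2$. An internal node has $J_{2j+1}(v)=J_j(v')$ and $J_{2j+2}(v)=J_j(v'')$. Let $N_v$ be the length of the list.

For $j<\min(N_v,D)$, let $\ell_j(v)$ be the distance of $\varphi_v(J_j)$ from the span of the earlier vectors. Define
$$\Psi_v=\prod_{1\le j<\min(N_v,D)}\ell_j(v)^{-(D-j)},\qquad\Psi_{\rm root}=1 .$$

Condition on the blocks below $v$. Gram–Schmidt and rotation invariance give
$$\ell_{2j+1}(v)=\ell_j(v')\,\zeta_{2j+1},\qquad\ell_{2j+2}(v)=\ell_j(v'')\,\zeta_{2j+2},\tag{9}$$
where the $\zeta_k$ are independent chi variables with $D-k$ degrees of freedom. At a leaf, $\ell_k=\zeta_k$. Fix $\vartheta\in(0,1)$, and note that $\mathbb E\,\zeta_k^{-\vartheta(D-k)}<\infty$.

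**Constraints at one node.** Let $M=\min(N_{v'},D)$. We choose a set $E_v\subset\{0,\dots,M-1\}^2$ as follows. It contains all of row $0$ and column $0$. For $j\ge1$, row $j$ and column $j$ each have $d_j=\min(j,D-1-j)$ further entries.

Such a set exists. The sets $I_t=\{j:d_j\ge t\}$, $t\ge1$, strictly decrease until they are empty. Relabel so that $I_t=\{1,\dots,n_t\}$, and take the distinct antidiagonals $i+k=n_t+1$.

Write $C_v$ in the Gram–Schmidt bases of the two children. The cumulant of $J_i(v')\cup J_k(v'')$ is then $\ell_i(v')\ell_k(v'')$ times entry $(i,k)$, plus a combination of lexicographically earlier entries. So the probability that all these cumulants are at most $\rho$ in absolute value is
$$\lesssim\prod_{(i,k)\in E_v}\Big(\frac{\rho}{\ell_i(v')\,\ell_k(v'')}\Big)^{\vartheta}.$$

Let $\mathbf 1_v$ indicate this event together with the bound on the blocks at $v$. For $1\le j<M$,
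$$(D-2j-1)_++1+d_j\le D-j .$$
For $j=0$ the corresponding total is at most $D-1+M\le2D$. Combine these with (9), using that $C_v$ is independent of $A_v,B_v,G_v$ and that the children's lengths are bounded. We obtain
$$\big(\ell_0(v')\ell_0(v'')\big)^{2D}\ \mathbb E\big[\mathbf 1_v\Psi_v^\vartheta\mid\text{blocks below }v\big]\lesssim\rho^{\vartheta|E_v|}\,\Psi_{v'}^\vartheta\Psi_{v''}^\vartheta .$$

Integrate this inequality from the root down, ending with $\mathbb E\,\Psi^\vartheta\lesssim1$ at the leaves. On the gate, the product of $\ell_0(v)$ over the non-root nodes of any one height is $\gtrsim\sigma\ge\varepsilon$. Hence
$$\operatorname{vol}\mathcal G_\varepsilon\lesssim\rho^{\vartheta\sum_v|E_v|}\,\varepsilon^{-2D\log_2n}.\tag{10}$$

**Counting.** Put
$$\Gamma_v=\sum_{1\le j<N_v}(D-j)_+,\qquad P=\sum_{1\le j<M}(D-2j-1)_+ .$$
Then $|E_v|=M+\Gamma_{v'}-P$ and $\Gamma_v\ge(2D-3)+2P-(M-1)$. Since $\Gamma_{v'}=\Gamma_{v''}$,
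$$2|E_v|\ge\Gamma_{v'}+\Gamma_{v''}-\Gamma_v+2D+M-2 .$$

Suppose $D\ge3$. The $\Gamma$ terms telescope, and $\Gamma_{\rm root}\le D^2$.

- In $\mathsf H$, leaves have $\Gamma=0$. The $n/2$ cherries have $M=1$, and the other internal nodes have $M\ge3$. So $\sum|E_v|\ge Dn-O(D^2)$.
- In $\mathsf P$, the $n/2$ leaves have $\Gamma=2D-3$, and all internal nodes have $M\ge3$. So $\sum|E_v|\ge(D-\frac12)n-O(D^2)$.

For $\mathsf H$ with $D=1$ or $2$, direct counting gives $n-1$ and $2n-3$, so the same bound holds.

Insert (8) and (10) into Lemma C.1, with $\vartheta$ close enough to $1$ to lose at most $1$ in the exponent. The leading terms are
$$\frac{Dn}2-\frac{Dn}4=\frac{(r-1)n}4,\qquad\qquad\frac{(2D-1)n}4-\frac{3Dn}8=\frac{(r-3)n}8 .$$
This proves Theorem 5.3. ∎

## G A Bound Uniform in the Input Size

We prove Theorem 5.4. All constants here are absolute. Put $s=\mathbb E[Tg]$ and $\rho^2=2n\Lambda\varepsilon$. We may assume $\rho\le\frac14$, since otherwise the claim is trivial.

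Let $F_v$ be the output of the subtree at $v$, and let $p_v=\mathbb E F_v$. Let $b_v$ be the mean contraction of the rest of the network, with $b_{\rm root}=1$. Then $\widehat T(J)=\langle b_v,\widehat F_v(J)\rangle$ for every set $J$ of bits under $v$.

The norm constraints give $|p_v|\le1$, $|b_v|\le1$ and $|\nabla s|^2\le Cn$. They also give, for any set of nodes with disjoint subtrees,
$$|\widehat T(S)|\le\prod_v|\widehat F_v(S_v)|,\tag{11}$$
where $S_v$ is the part of $S$ under $v$.

**Reduction to volumes.** We have $\mathcal L-\mathcal L_0=\frac12\|T-\frac12\|^2-s$. Let $\mathcal P$ be the starting set, and let $\mathcal G=\{s\ge\varepsilon,\ \|T-\frac12\|\le\rho\}$. Apply (5) to a linear cutoff of $s$ between $\varepsilon$ and $2\varepsilon$. The probability in the theorem is at most
$$\frac{Cnt}{\varepsilon}\cdot\frac{\operatorname{vol}\mathcal G+C^n\varepsilon^n}{\operatorname{vol}\mathcal P}.\tag{12}$$

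**The plateau.** Choose each $p_i$ and each non-root internal tensor within $c/n$ of $1-2c/n$ times the unit tensor at the all-zero index. Errors add under contractions, so $|p_v-e_0|\le6c$ at every non-root node. Choose three root entries of size at most $c$, and the all-zero entry so that $|\mathbb E\,T-\frac12|\le c\sqrt\varepsilon$.

These choices determine every $b_i$. Finally, choose $q_i$ with
$$|q_i|\le c\varepsilon^{1/4}/n,\qquad|\langle b_i,q_i\rangle|\le c\sqrt\varepsilon/n .$$
By (11), $|\widehat T(J)|\le(c\varepsilon^{1/4}/n)^{|J|}$. For small $c$, this gives $\|T-\frac12\|^2\le\varepsilon$. It also gives $|s|\le\varepsilon$, because $k\ge4$. Thus
$$\operatorname{vol}\mathcal P\ge n^{-Cn}\varepsilon^{3n/4+1/2}.\tag{13}$$

**Coordinates for the gate.** On $\mathcal G$, some $S$ with $|S|\ge k$ has $|\widehat T(S)|\ge2^{-n}\varepsilon$. We fix $S$, at the cost of a factor $2^n$. Also $\langle b_v,p_v\rangle\ge\frac14$ for all $v$.

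Let $u_v$ be the unit vector obtained by rotating $p_v/|p_v|$ through a right angle. Write each internal tensor in the orthonormal frames $(p/|p|,u)$ of its children. This change of variables is triangular with orthogonal blocks, so it preserves volume.

Put $z_i=q_i$ at leaves and $z_v=W_v(u_{v'},u_{v''})$ elsewhere. The other coordinates determine every $p_v$ and $b_v$. We fix them and integrate over the $z_v$.

Call a node *high* if it has height at least two and both of its subtrees meet $S$. Since $S$ meets at least $k/2$ cherries, there are at least $k/2-1$ high nodes. We impose $|\widehat T(J_v)|\le\rho$, where $J_v=S_v$ at high nodes, and $J_v$ is the set of all bits under $v$ at leaves and cherries.

**Integrating the constraints.** At a cherry or high node $v$, let $\nu'$ be the $u_{v'}$-component of $\widehat F_{v'}$ at the left part of $J_v$. Define $\nu''$ in the same way on the right. Then
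$$\widehat T(J_v)=\nu'\nu''\langle b_v,z_v\rangle+(\text{a function of the }z\text{ strictly below }v).$$
So the constraint leaves $z_v$ a set of measure at most
$$C\min\Big(1,\frac{\rho}{|\nu'\nu''|}\Big)\le\frac{C'\rho}{\Omega_v},\qquad\Omega_v=(|\nu'|+\rho)(|\nu''|+\rho).$$

On $\mathcal G$, a child $v'$ of a high node satisfies $|\langle b_{v'},\widehat F_{v'}(S_{v'})\rangle|\le\rho$. Since $\langle b_{v'},p_{v'}\rangle\ge\frac14$, it follows that $|\widehat F_{v'}(S_{v'})|\le C(|\nu'|+\rho)$. Applying (11) at each height gives
$$\prod_{v\text{ high}}\Omega_v\ge C^{-n}(2^{-n}\varepsilon)^{\log_2n-1}.$$

Multiply this product by the indicators of the constraints, and integrate from the root down. Each high node contributes $C\rho$, and each cherry contributes $C\rho/\Omega_v$. At a leaf, use the coordinates $\langle u_i,q_i\rangle$ and $\langle b_i,q_i\rangle$, whose Jacobian is at least $\frac14$. Including its share of $1/\Omega_v$, the leaf contributes $C\rho\Lambda$.

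Dividing by the lower bound on the product and summing over $S$,
$$\operatorname{vol}\mathcal G\le(n\Lambda)^{Cn}\,\varepsilon^{3n/4+k/4+1/2-\log_2n}.$$
Substituting this and (13) into (12) proves Theorem 5.4. ∎
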